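\documentclass[letterpaper,10pt,final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\htop}{h_{\mathrm{top}}}
\allowdisplaybreaks

\title{Periodic Orbits Generically Control the Closest Failure on Hyperbolic Chaotic Recovery Boundaries with a Slow Mode of Instability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The safety margin of a system subject to a finite-time disturbance is the distance from the nominal parameter value to the closest value at which recovery fails. Existing theory attributes this closest failure to an equilibrium point or periodic orbit on the region of attraction boundary, and it does so by assuming that the boundary carries no chaotic dynamics. This paper shows that a periodic orbit can remain in control when the boundary is chaotic and nowhere differentiable. We consider isolated uniformly hyperbolic sets, in any dimension, whose slowest unstable direction is one dimensional and separated from the others by a gap in growth rates. For a $C^1$ open and $C^\infty$ dense set of vector fields, we prove that the points where such a set is extremal along the slow direction form finitely many periodic orbits. If the trajectory of the closest failure converges to the hyperbolic set, and its sensitivities satisfy two transversality conditions, then it converges to one of these orbits. If the set is also isolated within the boundary, the mode of instability is the Floquet vector of the smallest unstable multiplier. For parameter-independent vector fields whose boundary sets are of this kind, with at most two unstable directions, the transversality conditions hold for generic full-rank disturbances unless the stable sets contain a Lipschitz hypersurface. The results are illustrated on a slow bistable system weakly coupled to fast hyperbolic chaos.
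\end{abstract}

\section{Introduction}\label{sec:intro}

Whether an engineered system returns to its desired operating point after a fault depends on parameters that are rarely known exactly. The parameter values for which it returns form the recovery region, and the point of the recovery boundary nearest to the nominal value is the closest failure. Its distance is the safety margin. Its trajectory shows which dynamics are responsible for the loss of recovery.

The standard description of this trajectory goes back to the decomposition of the region of attraction boundary into stable manifolds of equilibria and periodic orbits \cite{chw}, which was extended to parameterized systems in \cite{fh}. The boundary trajectory converges to a controlling critical element. Fisher \cite{fisher} used this to show that the closest failure is well posed and computable. Wang and Fisher \cite{wf} showed that, when the controlling element is an equilibrium with one unstable eigenvalue, the mode of instability can be recovered by averaging Jacobians along nearly critical trajectories. They left other controlling sets as an open direction. In fluid dynamics, where the closest failure is called the minimal seed, the recent method of Leclercq and King \cite{lk} handles equilibria, travelling waves and periodic orbits with one unstable direction, and excludes chaotic edge states.

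All of these results require simple dynamics on the boundary. Chaotic boundaries nevertheless occur, for example in pipe flow \cite{sey} and in climate models \cite{bl}. When escape from the boundary is slower than the chaotic stretching within it, the boundary is typically nowhere differentiable \cite{goy83,bl}. The stable manifolds of its periodic orbits then have codimension at least two, so a typical line in parameter space misses all of them. It would seem that neither a controlling critical element nor a mode of instability is available.

The main goal of this paper is to show that both are available at the closest failure. We study uniformly hyperbolic sets with a one dimensional slowest unstable direction and any number of faster ones. A point of such a set is called exposed if, within its unstable manifold, the set lies on one side of the fast unstable manifold. Theorem~\ref{the:1} states that, for an open and dense set of vector fields, the exposed points form finitely many periodic orbits. Theorem~\ref{the:2} states that a closest failure which converges to the hyperbolic set, and satisfies two transversality conditions, converges to one of these orbits. Theorem~\ref{the:3} identifies the mode of instability and restores smooth dependence on the nominal value, provided the set is isolated within the boundary. Theorem~\ref{the:4} treats a fixed vector field with at most two unstable directions. For generic full-rank disturbances, either the closest failure is controlled by a critical element or it lies on a Lipschitz hypersurface of failures.

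The key idea is that a ball of recovering parameter values touches the boundary at the closest failure. The flow stretches the surface of this ball onto fast unstable manifolds, so every limit point of the trajectory is exposed. The difficulty is to show that exposed points are periodic. This follows if the fast unstable manifold of an exposed point never meets the hyperbolic set a second time. There are uncountably many such possible intersections, and away from exposed points they can persist under all small perturbations \cite{bd}. We show that at exposed points they are determined, up to exponentially small errors, by the past of the trajectory alone. They can therefore be counted by entropy. One round of perturbation reduces the entropy of the exposed set to zero, and a second round removes the intersections.

The closest earlier work concerns one unstable direction. Boundary points of hyperbolic sets of surface maps are associated with finitely many periodic orbits, by a theorem of Newhouse and Palis (see \cite[Appendix 2]{pt}). Accessible periodic orbits on planar basin boundaries were studied in \cite{goy87,ay}. Crovisier and Pujals \cite{cp} extended the notion of boundary point to higher dimensions in their study of partially hyperbolic attractors, and our exposed points are a time-reversed, global form of their definition. Related questions arise for convex hulls of self-affine sets \cite{kk}.

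Generic periodicity is also familiar from ergodic optimization \cite{ho,contreras} and from piecewise contractions \cite{npr}. Passing from zero entropy to periodicity through a parameter count parallels the approach of Gao, Shen and Zhang \cite{gsz}, who build on Tsujii \cite{tsujii}. Our bound on simultaneous extremizers is similar in spirit to that of Bernard and Contreras \cite{bc}. The present problem differs from ergodic optimization in that no time average is optimized, and the perturbation moves the hyperbolic set and all of its invariant manifolds. To our knowledge, Theorems~\ref{the:1} and \ref{the:2} are new for chaotic sets with two or more unstable directions.

Section~\ref{sec:not} collects background. Section~\ref{sec:res} states the main results, and Section~\ref{sec:ex} gives examples. The proofs are in Section~\ref{sec:proof}, and Section~\ref{sec:con} concludes.

\section{Background}\label{sec:not}

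We use the disturbance model of \cite{wf}. Let $J\subset\R^m$ be open and convex, and consider
\begin{equation}\label{eq:sys}
\dot x=f(x,p),\qquad x(0)=x_0(p),\qquad p\in J,
\end{equation}
where $x\in\R^n$, the maps $f$ and $x_0$ are $C^1$, and solutions exist for all time. Write $f_p=f(\cdot,p)$, and let $\phi(x,p,t)$ be the flow. For a single vector field we write $\phi_t$, or $z(t)=\phi_t(z)$.

The desired behavior is a stable equilibrium point or, more generally, an attractor. Let $\mathcal B\subset\R^n\times J$ be the set of $(x,p)$ from which the system recovers to it. We use only that $\mathcal B$ is open and invariant, and that trajectories converging to the saddles considered below do not recover. The \emph{recovery region} is $R=\{p:(x_0(p),p)\in\mathcal B\}$. A \emph{closest boundary parameter value} to $p_0\in R$ is a point $p^*$ of $J\setminus R$ nearest to $p_0$. It lies on the \emph{recovery boundary} $\partial R$. It is \emph{controlled} by an equilibrium or periodic orbit if $x_0(p^*)$ lies in the stable manifold of that orbit.

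Let $g$ be a $C^1$ vector field. Let $\Lambda$ be a compact invariant set without equilibria which is the largest invariant set in a compact neighborhood $N$. We call $\Lambda$ a \emph{saddle set with a slow direction} if there is a continuous invariant splitting
\[
T_\Lambda\R^n=E^s\oplus E^0\oplus E^c\oplus E^{uu},
\]
with $E^0=\R g$ and $\dim E^c=1$, and constants $0<\lambda\le a<b$ such that for $t\ge0$
\begin{equation}\label{eq:rates}
\begin{gathered}
\|D\phi_t|_{E^s}\|\le Ce^{-\lambda t},\qquad
\|D\phi_{-t}|_{E^{uu}}\|\le Ce^{-bt},\\
C^{-1}e^{\lambda t}\le\|D\phi_t|_{E^c}\|\le Ce^{at}.
\end{gathered}
\end{equation}
Thus $\Lambda$ is hyperbolic with unstable bundle $E^u=E^c\oplus E^{uu}$. Put $u=\dim E^u$ and $\beta=(a+b)/2$. The case $E^{uu}=\{0\}$ is allowed.

Each $z\in\Lambda$ has invariant manifolds $W^s(z)$, $W^u(z)$ and $W^{uu}(z)$, tangent to $E^s$, $E^u$ and $E^{uu}$. We call $W^{uu}(z)$ the \emph{fast leaf} of $z$. It is a hypersurface in $W^u(z)$. Sweeping the local manifolds along the flow for a short time gives the weak manifolds $W^{0s}_\loc$, $W^{0u}_\loc$ and $W^{0uu}_\loc$. Topologies on vector fields refer to uniform convergence on compact sets, and $C$ denotes constants that may change from line to line. The following facts are standard \cite{hps,fhass}.

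\begin{proposition}\label{pro:1}
\textit{Let $\Lambda$ be a saddle set with a slow direction. Its vector field has a $C^1$ neighborhood $\mathcal U$ such that, for $g\in\mathcal U$:}
\begin{enumerate}[label=(\roman*)]
\item \textit{The largest invariant set $\Lambda_g$ in $N$ satisfies \eqref{eq:rates} with uniform constants. There is a homeomorphism $h_g:\Lambda\to\Lambda_g$, continuous in $g$ and close to the identity, which preserves orbits and local weak stable and unstable manifolds.}
\item \textit{The local invariant manifolds vary continuously in $C^1$ with $(g,z)$, and distances in $W^s_\loc$ and $W^{uu}_\loc$ obey the rates \eqref{eq:rates}. Two fast leaves are disjoint or equal. For nearby $z,z'\in\Lambda_g$, each of $W^s_\loc(z)\cap W^{0u}_\loc(z')$ and $W^u_\loc(z)\cap W^{0s}_\loc(z')$ is a single point of $\Lambda_g$.}
\item \textit{$\Lambda_g$ has finitely many periodic orbits of period below any given bound.}
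\end{enumerate}
\end{proposition}

We also use the inclination lemma in the form given by the graph transform \cite[Section 5]{hps}. Suppose an invariant bundle $G$ over a compact invariant set is uniformly expanded and dominates an invariant complement. Then a cone field around $G$ is forward invariant near the set. Take discs of dimension $\dim G$ and of radius bounded below, tangent to this cone field and centered on trajectories that stay near the set. Flow them for times tending to infinity, and suppose their centers converge to a point $z$ of the set. Then their central pieces converge in $C^1$ to the local strong unstable manifold of $z$ tangent to $G$.

Let $\htop(X)$ be the topological entropy of $\phi_1$ on $X$.

\begin{proposition}\label{pro:2}
\textit{Let $g\in\mathcal U$ be $C^2$ and let $X\subset\Lambda_g$ be compact and invariant.}
\begin{enumerate}[label=(\roman*)]
\item \textit{If $X$ meets each $W^u(z)$ in a finite set, then $\htop(X)=0$.}
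\item \textit{If compact invariant sets $X_j\subset\Lambda_g$ decrease to $X$, then $\htop(X_j)\to\htop(X)$.}
\end{enumerate}
\end{proposition}

Part (i) follows from the variational principle, because an ergodic measure of positive entropy has nonatomic conditional measures on unstable manifolds \cite{ly}. Part (ii) holds because $\phi_1$ is entropy expansive on $\Lambda_g$ \cite{bowen}, so entropy is upper semicontinuous in the invariant measure \cite{mis}.

\section{Main Results}\label{sec:res}

\subsection{Exposed Points of a Saddle Set}

Let $g\in\mathcal U$. An \emph{oriented point} is a pair $(z,\sigma)$ with $z\in\Lambda_g$ and $\sigma$ a unit vector in $E^c(z)$. The flow acts on $\sigma$ by its normalized derivative.

Let $z'\in\Lambda_g\cap W^u(z)$. For large $t$, the point $z'(-t)$ lies in the disc $W^u_\loc(z(-t))$, which is cut into two sides by $W^{uu}_\loc(z(-t))$. We say that $z'$ is \emph{above} $(z,\sigma)$ if $z'(-t)$ lies strictly on the side into which $D\phi_{-t}\sigma$ points. This does not depend on the large $t$ chosen. We say that $z'$ is \emph{level} with $z$ if $z'\in W^{uu}(z)$.

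The oriented point $(z,\sigma)$ is \emph{exposed} if no point of $\Lambda_g$ is above it, and in that case we also call $z$ exposed. A \emph{tie} is an exposed point together with a different point of $\Lambda_g$ that is level with it.

Theorem~\ref{the:1} shows that ties are exceptional, and that without them the exposed set is finite up to the flow.

\begin{theorem}\label{the:1}
\textit{Let $\mathcal U$ be as in Proposition~\ref{pro:1}. The vector fields in $\mathcal U$ without ties form a $C^1$ open set, which is dense among the $C^r$ fields in $\mathcal U$ for every $1\le r\le\infty$. If $g$ has no ties, its exposed points form a finite union of periodic orbits. For every vector field sufficiently $C^1$ close to $g$, all exposed points lie on the continuations of these orbits.}
\end{theorem}

\subsection{The Controlling Periodic Orbit}

Fix $p_0\in R$ and a closest boundary parameter value $p^*$.

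\begin{assumption}\label{ass:1}
\textit{The trajectory $x^*(t)=\phi(x_0(p^*),p^*,t)$ converges to a saddle set $\Lambda$ of $f_{p^*}$ with a slow direction.}
\end{assumption}

\begin{assumption}\label{ass:2}
\textit{The vector field $f_{p^*}$ has no ties in $\Lambda$.}
\end{assumption}

\begin{remark}
By Theorem~\ref{the:1}, absence of ties is a generic property of a vector field. If it holds for $f_{p_0}$, then it holds for every $p\in J$, with one list of periodic orbits, provided $J$ is sufficiently small. The generic hypotheses of \cite{wf,fisher} take the same local form. No smallness is needed if $p$ enters only through $x_0$.
\end{remark}

Let $S(t)$ be the trajectory sensitivity, that is, the derivative of $p\mapsto\phi(x_0(p),p,t)$ at $p^*$. Define
\begin{align*}
V^0&=\{q\in\R^m:\ e^{-\lambda t/2}S(t)q\text{ is bounded for }t\ge0\},\\
V^1&=\{q\in\R^m:\ e^{-\beta t}S(t)q\text{ is bounded for }t\ge0\}.
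\end{align*}
Parameter changes in $V^0$ excite no unstable direction, and those in $V^1$ excite at most the slow one.

\begin{assumption}\label{ass:3}
\textit{(i) $V^0$ has codimension $u$. (ii) The vector $p_0-p^*$ is not orthogonal to $V^1$.}
\end{assumption}

\begin{remark}
Condition (i) says that the parameters can excite every unstable direction. It is the counterpart of \cite[Assumption 1]{wf}, and it holds whenever $f$ is independent of $p$ and $x_0$ is a submersion. Condition (ii) says that one can move from $p^*$ into the ball of recovering values without exciting the fast directions. This is the sense in which the instability is slow. It is automatic for $u=1$.
\end{remark}

\begin{theorem}\label{the:2}
\textit{Under Assumptions~\ref{ass:1}--\ref{ass:3}, $p^*$ is controlled by one of the finitely many exposed periodic orbits of $\Lambda$.}
\end{theorem}

\subsection{The Mode of Instability}

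Let $\Gamma$ be the controlling orbit. It has $u$ unstable Floquet multipliers. The one of smallest modulus is real and simple, and its eigenspace at $z\in\Gamma$ is $E^c(z)$. To decide which unstable direction causes failure, we assume that $\Lambda$ accounts for all of the boundary near it, as an edge state does.

\begin{assumption}\label{ass:4}
\textit{Every point of $\partial\mathcal B$ sufficiently close to $\Lambda\times\{p^*\}$ has its forward trajectory in $N\times J$.}
\end{assumption}

\begin{theorem}\label{the:3}
\textit{Let Assumptions~\ref{ass:1}--\ref{ass:4} hold.}
\begin{enumerate}[label=(\roman*)]
\item \textit{Let $z\in\Gamma$. Under $f_{p^*}$, every point of $W^{uu}(z)\setminus\{z\}$ recovers. There is a unit vector $v(z)\in E^c(z)$ such that
\[
\frac{z_j-z}{|z_j-z|}\to v(z)
\]
for every sequence of nonrecovering points $z_j\in W^u_\loc(z)\setminus\{z\}$ converging to $z$.}
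\item \textit{Let $f$ and $x_0$ be $C^r$ with $r\ge2$. For nominal values near any point of the open segment from $p_0$ to $p^*$, the closest boundary parameter value is unique, is controlled by the continuation of $\Gamma$, and is a $C^{r-1}$ function of the nominal value.}
\end{enumerate}
\end{theorem}

We therefore call $v$ the \emph{mode of instability}. For $u\ge2$ it is not the dominant Floquet vector, since every departure from $\Gamma$ along a fast leaf ends in recovery. Part (ii) gives local well-posedness of the kind proved in \cite[Theorem 4]{fisher}, with no smoothness assumption on $\partial R$.

As in \cite{wf}, the mode can be computed without knowing the controlling element. The average of the Jacobians is replaced by their time-ordered product over one near return.

\begin{corollary}\label{cor:1}
\textit{Let Assumptions~\ref{ass:1}--\ref{ass:3} hold, let $f$ be $C^2$, and let $L$ bound $\|\partial f/\partial x\|$ near the closure of $\{(x^*(t),p^*):t\ge0\}$. For $|p-p^*|\le\epsilon$, set
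\[
t=\frac{\log(1/\epsilon)}{2L},\qquad x=\phi(x_0(p),p,t).
\]
Let $\tau$ be the first return time of $x$ to the disc of radius $1/t$ centered at $x$ and orthogonal to $f(x,p)$. Order the eigenvalues of $\frac{\partial\phi}{\partial x}(x,p,\tau)$ by increasing modulus, and take the one following the eigenvalue nearest to $1$. There is $\gamma>0$ such that, as $\epsilon\to0$, its eigenspace is within $O(\epsilon^\gamma)$ of $E^c(z)$, for some $z\in\Gamma$ with $|z-x|=O(\epsilon^\gamma)$.}
\end{corollary}

\subsection{A Dichotomy for Two Unstable Directions}

Theorem~\ref{the:4} removes Assumption~\ref{ass:3} when $u\le2$ and the disturbance has full rank. Let $f$ be independent of $p$, and let $J$ be a bounded open ball centered at $p_0$. Let $\mathcal X$ be the set of submersions $x_0\in C^1(\overline J,\R^n)$ for which $p_0\in R$ and $R\ne J$.

\begin{theorem}\label{the:4}
\textit{Suppose every trajectory on the region of attraction boundary converges to one of finitely many hyperbolic equilibria, or to one of finitely many saddle sets with a slow direction, each with $u\le2$ and without ties. Then for $x_0$ in an open and dense subset of $\mathcal X$, one of the following holds.}
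\begin{enumerate}[label=(\alph*)]
\item \textit{Every closest boundary parameter value is controlled by one of the equilibria or by one of the finitely many exposed periodic orbits.}
\item \textit{Every closest boundary parameter value lies on a Lipschitz hypersurface of parameter values whose trajectories converge to a saddle set with $u=2$.}
\end{enumerate}
\textit{Case (b) cannot occur if the stable sets of the saddle sets with $u=2$ contain no Lipschitz hypersurface.}
\end{theorem}

\section{Examples}\label{sec:ex}

\subsection{A Slow Bistable System Coupled to Fast Chaos}

Consider
\begin{equation}\label{eq:ex}
\begin{aligned}
\dot y&=\lambda_0(y-y^3)+Y_1(y,\theta),\\
\dot\theta&=F(\theta)+Y_2(y,\theta),
\end{aligned}
\end{equation}
where $y\in\R$ and the coupling $Y=(Y_1,Y_2)$ is $C^1$ small. The smooth field $F$ has a chaotic hyperbolic attractor $\mathcal A$, with any number of unstable directions, all expanded at a rate $b>\lambda_0>0$. Recovery means convergence to the attractor near $\{1\}\times\mathcal A$. This is a continuous-time version of the models of rough boundaries in \cite{goy83,bl}.

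Let the parameter be the initial condition, with $p_0=(\bar y,\bar\theta)$. Assume that $\bar y>0$ and that the closed ball of radius $\bar y$ about $\bar\theta$ lies in the basin of $\mathcal A$.

For $Y=0$, the set $\Lambda=\{0\}\times\mathcal A$ is a saddle set with slow direction $\partial_y$, and $p^*=(0,\bar\theta)$. Assumption~\ref{ass:3} holds because $\partial_y\in V^1$. Every point of $\Lambda$ is exposed and tied, and for typical $\bar\theta$ the trajectory of $p^*$ is chaotic. Hence Assumption~\ref{ass:2} cannot be dropped.

For small $Y$, trajectories that leave a thin slab around $y=0$ upward recover, and those that leave it downward fail. Boundary trajectories therefore stay in the slab and converge to the continuation of $\Lambda$. This gives Assumptions~\ref{ass:1} and \ref{ass:4}. It also shows that every closest boundary parameter value tends to $(0,\bar\theta)$ as $Y\to0$, so Assumption~\ref{ass:3} persists by continuity of $V^1$.

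Consequently, for an open and dense set of small couplings, the closest failure is controlled by a periodic orbit. Its mode of instability is close to $-\partial_y$, whereas the faster Floquet directions are nearly tangent to the $\theta$ space.

\subsection{The Role of the Transversality Conditions}

Suppose that only the initial value of $y$ in \eqref{eq:ex} may vary. Each line $\theta=\bar\theta$ meets the boundary. The countably many stable manifolds of periodic orbits in $\Lambda$ have codimension $u\ge2$, so almost every such line misses all of them. Thus the conclusion of Theorem~\ref{the:2} fails when there are too few parameters.

Suppose instead that $\mathcal A$ has one unstable direction and that $\lambda_0$ is much larger than its expansion rates. The slow direction then lies along $\mathcal A$. For small smooth $Y$, the boundary near $\Lambda$ remains a $C^2$ hypersurface \cite{fenichel}. Each of its points is closest to some nominal value, and chaotic closest failures persist. Here $\Lambda$ contains a curve tangent to $E^c$ through each of its points, so there are no exposed points and no ties. Only Assumption~\ref{ass:3}(ii) fails. This is the behavior described in Theorem~\ref{the:4}(b).

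\section{Proofs}\label{sec:proof}

We begin with three lemmas for the density statement of Theorem~\ref{the:1}. There are no ties if $u=1$, so in these lemmas $u\ge2$. Fix a $C^\infty$ field $g_*\in\mathcal U$, write $\Lambda$ for its saddle set, and base the maps $h_g$ at $g_*$. Points $\zeta\in\Lambda$ serve as labels for the points $h_g\zeta\in\Lambda_g$, and $\zeta(t)$ denotes the $g_*$ trajectory. Let $\mathcal V$ be a sufficiently small open neighborhood of $g_*$ in the Fr\'echet space of $C^\infty$ vector fields. Perturbations $Y$ are $C^\infty$ with compact support.

Fix $\bar g\in\mathcal V$ and an oriented point $(\bar z,\bar\sigma)$ of $\Lambda_{\bar g}$. Its \emph{axis} is the affine space $\bar z+E^s(\bar z)\oplus E^c(\bar z)$. For $g\in\mathcal V$ and $\zeta$ near $\bar z$, the manifold $W^{0uu}_\loc(h_g\zeta)$ of $g$ meets the axis transversely in one point. The \emph{height} $H(g,\zeta)$ is the coordinate of this point along $\bar\sigma$.

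A local weak unstable manifold meets the axis in a curve on which this coordinate is monotone. Let $\zeta,\zeta'$ lie in one such manifold, orient $h_g\zeta$ by the vector near $\bar\sigma$, and slide $h_g\zeta'$ along its orbit into $W^u_\loc(h_g\zeta)$. The resulting point is above $h_g\zeta$ exactly when $H(g,\zeta')>H(g,\zeta)$, and level with it exactly when the heights agree.

A \emph{slow adjoint} along an orbit $z(t)$ in $\Lambda_g$ is a nonzero row solution of $\dot\eta=-\eta\,Dg(z(t))$ that annihilates $E^s\oplus E^0\oplus E^{uu}$. By \eqref{eq:rates}, for $s\le t$,
\begin{equation}\label{eq:adj}
\begin{aligned}
|\eta(t)|&\le Ce^{-\lambda(t-s)}|\eta(s)|,\\
|\eta(s)|&\le Ce^{a(t-s)}|\eta(t)|.
\end{aligned}
\end{equation}

Lemma~\ref{lem:1} gives the regularity of heights, and a Melnikov-type formula for the rate at which level points separate.

\begin{lemma}\label{lem:1}
\textit{There are $\delta,\kappa>0$, depending only on $g_*$, such that the following hold for $g\in\mathcal V$.}
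\begin{enumerate}[label=(\roman*)]
\item \textit{The directional derivative $D_gH(g,\zeta)Y$ exists, is linear in $Y$, and is continuous in $(g,\zeta)$.}
\item \textit{If $|\zeta(t)-\zeta'(t)|\le\delta$ for all $t\ge-T$, then
\[
|H(g,\zeta)-H(g,\zeta')|\le Ce^{-\kappa T}.
\]}
\item \textit{Let $z_i=h_g\zeta_i$, $i=0,1$, with $z_1\in W^{uu}_\loc(z_0)$, and let $\eta_0$ be a slow adjoint along $z_0(t)$. There is a slow adjoint $\eta_1$ along $z_1(t)$ such that $\eta_1-\eta_0\to0$ exponentially as $t\to-\infty$. For the axis at $z_1$, the functional $D_g[H(g,\zeta_0)-H(g,\zeta_1)]$ is a nonzero multiple of
\begin{equation}\label{eq:mel}
Y\mapsto\int_{-\infty}^{\infty}\big[\eta_1Y(z_1(t))-\eta_0Y(z_0(t))\big]\,dt.
\end{equation}}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix a large $T_0$. Let $\Sigma_j$ be the section through $\zeta(jT_0)$ parallel to $E^s\oplus E^u$, with origin at that point. Let $P_j:\Sigma_j\to\Sigma_{j+1}$ be the local Poincar\'e maps of $g$. For small $w\in E^{uu}(\zeta)$, consider
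\begin{align*}
\xi_{j+1}&=P_j(\xi_j), && j\in\mathbb Z,\\
\omega_{j+1}&=P_j(\xi_j+\omega_j)-P_j(\xi_j), && j<0,\\
\Pi^{uu}\omega_0&=w,
\end{align*}
where $\Pi$ denotes the projections of the splitting. Use the norms $\sup_j|\xi_j|$ and $\sup_{j\le0}e^{\beta T_0|j|}|\omega_j|$.

The right side of the second equation is $\int_0^1DP_j(\xi_j+s\omega_j)\omega_j\,ds$, so the equations are smooth in these norms. At $g=g_*$ and $\xi=\omega=0$, their linearization is invertible with bounds independent of $\zeta$. For $\xi$ this is hyperbolicity. For $\omega$, sum the $E^s\oplus E^c$ component from $-\infty$ and solve the $E^{uu}$ component backward from $0$, using $a<\beta<b$.

The implicit function theorem gives solutions that are smooth in $w$ and in the parameters $\mu$ of any family $g+\sum\mu_iY_i$. Their first and second derivatives are bounded uniformly in $\zeta$ and $g\in\mathcal V$. The sequence $\xi$ describes the orbit of $h_g\zeta$, and $w\mapsto\xi_0+\omega_0$ parameterizes $W^{0uu}_\loc(h_g\zeta)\cap\Sigma_0$. Hence $H$ is $C^2$ in $\mu$ with uniform bounds. Its difference quotients converge uniformly and are continuous in $(g,\zeta)$, which proves (i).

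(ii) The orbits of $h_g\zeta$ and $h_g\zeta'$ both cross $\Sigma_j$ near its origin for all $j\ge-T/T_0$. By hyperbolicity, for $-T/(2T_0)\le j\le0$ the distance between their crossing points is exponentially small in $T$. Their fast leaves in $\Sigma_0$ are obtained by applying graph transforms along these indices. The transforms are uniform contractions and are Lipschitz in the crossing points. The two leaves are therefore exponentially close, and so are the heights.

(iii) We first construct $\eta_1$. Let $A_i(t)=Dg(z_i(t))$, and let $\Phi(s,t)$ be the transition matrix of $A_1$ from time $t$ to time $s$. Put $q=-\eta_0(A_1-A_0)$, so that $|q(t)|\le Ce^{-(b-a)|t|}$ for $t\le0$. With projections taken at $z_1(t)$, define for $t\le0$
\begin{align*}
e(t)={}&\int_{-\infty}^tq(s)\Phi(s,t)(I-\Pi^s)\,ds\\
&-\int_t^0q(s)\Phi(s,t)\Pi^s\,ds-\eta_0(0)\Phi(0,t)\Pi^s.
\end{align*}
Then $\dot e=-eA_1+q$, and $e$ decays exponentially as $t\to-\infty$ by \eqref{eq:rates}. Thus $\eta_1=\eta_0+e$ solves the adjoint equation along $z_1$, and we extend it to $t>0$ by that equation. It is nonzero because $|\eta_0|\to\infty$ in backward time. It annihilates $E^s$ by the value of $e(0)$. Its pairing with a variational solution in $E^0$ or $E^{uu}$ is constant, and tends to zero as $t\to-\infty$, since $\eta_0\,g(z_0(t))=0$ and $a<b$. So $\eta_1$ is a slow adjoint.

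Now replace $g$ by $g+\mu Y$, and let a prime denote $d/d\mu$ at $0$. Choose points $z_i^\mu$ on the continued orbits, smooth in $\mu$, with $z_i^0=z_i$. Let $o^\mu$ be the point where $W^{0uu}_\loc(z_0^\mu)$ meets the axis, so $o^0=z_1$. The velocity of the corresponding axis point for $z_1^\mu$ differs from $z_1'$ by a vector in $E^0\oplus E^{uu}$. The required derivative is therefore a fixed nonzero multiple of $\eta_1(0)(o'-z_1')$.

The variation $x'(t)$ of any family of trajectories satisfies $\frac{d}{dt}(\eta x')=\eta Y$. A slow adjoint annihilates the flow direction, so at a crossing time we may replace $x'(t)$ by the derivative of the crossing point. The derivatives $\xi_j'$ are bounded and $\eta_i(t)\to0$ as $t\to\infty$. Hence
\begin{equation}\label{eq:fwd}
\eta_i(0)z_i'=-\int_0^\infty\eta_iY(z_i(t))\,dt.
\end{equation}

In backward time use the sections of $\zeta_0$. The orbits of $z_0^\mu$ and $o^\mu$ cross them at $\xi_j$ and $\xi_j+\omega_j$. For $\mu=0$ the crossing times $t_j$ and $\tilde t_j$ differ by $O(e^{-b|t_j|})$. The boundary term is
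\[
\big(\eta_1(\tilde t_j)-\eta_0(t_j)\big)\xi_j'+\eta_1(\tilde t_j)\omega_j'.
\]
Its first part tends to zero by the choice of $\eta_1$ and because $a<b$. Its second part is $O(e^{a|t_j|-\beta T_0|j|})$. This tends to zero for small $\mathcal V$, since then all transit times are close to $T_0$. The integral between $t_j$ and $\tilde t_j$ also tends to zero. Therefore
\[
\eta_1(0)o'-\eta_0(0)z_0'=\int_{-\infty}^0\big[\eta_1Y(z_1)-\eta_0Y(z_0)\big]\,dt.
\]
Together with \eqref{eq:fwd}, this gives \eqref{eq:mel}.
\end{proof}

A \emph{tie of order $k$} consists of distinct points $z_0,\dots,z_k\in\Lambda_g$ on one fast leaf, with $(z_0,\sigma)$ exposed. By flowing backward we always take the points to be very close along the leaf. The tie is \emph{regular} if the $\alpha$-limit set of $z_0$ is not a periodic orbit, or if $k=1$ and $z_0$ is periodic. Let $\ell_i$ be the functional \eqref{eq:mel} for the pair $z_0,z_i$.

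\begin{lemma}\label{lem:2}
\textit{For a regular tie of order $k$, the functionals $\ell_1,\dots,\ell_k$ are linearly independent.}
\end{lemma}

\begin{proof}
A nontrivial linear combination has the form
\[
\ell(Y)=\int_{-\infty}^\infty\sum_{i=0}^kc_i\eta_i(t)Y(z_i(t))\,dt,
\]
with $\sum c_i=0$ and some $c_i\ne0$. We find $Y$ with $\ell(Y)\neq0$.

Near a point $\bar z\in\Lambda_g$ take flow box coordinates $(s,w)$, where $s\in(-s_0,s_0)$ is time and $s_0$ is small and independent of $\bar z$. We use fields
\begin{equation}\label{eq:bump}
Y=\chi(s)\psi(w)\bar\sigma,
\end{equation}
where $\bar\sigma$ is a unit vector in $E^c(\bar z)$, $\chi\ge0$ is a fixed bump function of integral one, and $0\le\psi\le1$.

\emph{Case 1: $k=1$ and $z_0$ is periodic.} Then $z_1$ is not periodic, and its backward orbit accumulates only on the orbit of $z_0$. Take $\bar z=z_1$ and $\psi(0)=1$, and shrink the support of $\psi$. The support of $Y$ eventually misses the orbit of $z_0$ and all earlier passages of $z_1(t)$. The next passage occurs at a time tending to infinity, so by \eqref{eq:adj} the later contributions tend to zero. The passage at $t=0$ contributes a fixed nonzero amount.

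\emph{Case 2: the $\alpha$-limit set is not a periodic orbit.} Fix a large $L$. The $\alpha$-limit set is connected, so by Proposition~\ref{pro:1}(iii) it contains a point $\bar z$ with no period at most $3L$. Let $\tau\to-\infty$ along a sequence with $z_0(\tau)\to\bar z$, and put $M=|\eta_0(\tau)|\to\infty$. The constants below do not depend on $L$ or $\tau$.

Let $w_i$ be the transverse coordinate of $z_i(\tau)$. Fast leaves are transverse to the flow, so $|w_i-w_j|$ is comparable to $|z_i(\tau)-z_j(\tau)|$. For $I\subset\{0,\dots,k\}$ write $c(I)=\sum_{i\in I}c_i$. Among the sets with $c(I)\ne0$, choose $I$ to maximize
\[
D=\min_{i\in I,\ j\notin I}|w_i-w_j|.
\]
Join $i$ to $j$ whenever $|w_i-w_j|\le D$. By maximality of $D$, the coefficients of each connected cluster sum to zero.

Choose $\psi$ equal to $1$ at $w_i$ for $i\in I$ and to $0$ at the other $w_j$, supported within distance $D$ of the former points, and with Lipschitz constant at most $C/D$. Then $|Y|\le C$, and $Y$ has Lipschitz constant at most $C/D$. We split $\ell(Y)$ into three parts.

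For $|t-\tau|\le L$ and $-\tau$ large, each orbit passes the support of $Y$ at most once. Since $\eta_i-\eta_0\to0$, this part equals
\[
c(I)\int\chi(t-\tau)\eta_0(t)\bar\sigma\,dt+o(M).
\]
Its modulus is at least $M/C$, because $s_0$ is small and $c(I)$ takes finitely many values.

For $t\ge\tau+L$, the contribution is at most $CMe^{-\lambda L}$ by \eqref{eq:adj}.

For $t\le\tau-L$, write the integrand as
\[
\sum_ic_i(\eta_i-\eta_0)Y(z_i)+\eta_0\sum_ic_iY(z_i).
\]
The first sum has a bounded integral. Points of one cluster are within $CDe^{-b(\tau-t)}$ of each other at time $t$. Their coefficients sum to zero, so
\[
\Big|\sum_ic_iY(z_i(t))\Big|\le Ce^{-b(\tau-t)}.
\]
Also $|\eta_0(t)|\le CMe^{a(\tau-t)}$. This part is therefore at most $C+CMe^{-(b-a)L}$.

Taking first $L$ and then $-\tau$ large makes the first part dominate, so $\ell(Y)\ne0$.
\end{proof}

Lemma~\ref{lem:3} is the central estimate. Only the past of $z_0$ has to be counted, since extremality eliminates the dependence on the futures of all the tied points.

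\begin{lemma}\label{lem:3}
\textit{Let $X\subset\Lambda$ be compact and invariant, with $\htop(X)<k\kappa$. The fields $g\in\mathcal V$ that have a regular tie of order $k$ with $z_0\in h_g(X)$ form a meager set.}
\end{lemma}

\begin{proof}
We first note that \emph{being exposed is a closed condition on $(g,z,\sigma)$, in the $C^1$ topology for $g$.} Indeed, suppose $z'$ is above $(z,\sigma)$, and flow backward until the two points are close. For nearby fields and oriented points, the local product structure of Proposition~\ref{pro:1}(ii) gives a point near $z'$ in the saddle set and in the new unstable manifold. It is still above, by continuity of the fast leaves.

Fix a regular tie as in the statement, with field $\bar g$. Take a closed convex neighborhood $\mathcal W$ of $\bar g$, and disjoint compact neighborhoods $U_0,\dots,U_k$ of the labels of the tie. Let $\mathcal Z$ be the set of $g\in\mathcal W$ having a tie with labels $\zeta_i\in U_i$, with $\zeta_0\in X$, and with orientation near the given one. This set is closed. By second countability, it suffices to prove that $\mathcal Z$ has empty interior when the neighborhoods are small.

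Let $H_i$ be the height whose axis is at the $i$th point of the fixed tie, $1\le i\le k$. By Lemmas~\ref{lem:1} and \ref{lem:2}, we can choose $Y_1,\dots,Y_k$ dual to the $k$ functionals $D_g[H_i(g,\zeta_0)-H_i(g,\zeta_i)]$ at that tie. For any $g\in\mathcal W$, put
\[
g_\mu=g+\sum_l\mu_lY_l,\qquad G_i(\mu,\zeta)=H_i(g_\mu,\zeta),
\]
and use the maximum norm for $\mu$. By Lemma~\ref{lem:1}(i), the neighborhoods can be chosen so that, for $j\in\{0,i\}$, $\zeta\in U_j$ and $g_\mu\in\mathcal W$,
\begin{equation}\label{eq:der}
\|\partial_\mu G_i(\mu,\zeta)-D_{ij}\|\le\tfrac14,
\end{equation}
where the $D_{ij}$ are constant covectors with $(D_{i0}-D_{ii})\mu=\mu_i$.

Let $g_\mu,g_{\mu'}\in\mathcal Z$ have ties with labels $\zeta_j$ and $\zeta_j'$, and suppose
\begin{equation}\label{eq:past}
|\zeta_0(t)-\zeta_0'(t)|\le\delta/3\qquad(-T\le t\le0).
\end{equation}
We claim that $|\mu-\mu'|\le Ce^{-\kappa T}$.

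Fix $i$ and $j\in\{0,i\}$. Let $\zeta_j''$ be the point of $W^s_\loc(\zeta_j)\cap W^{0u}_\loc(\zeta_0')$. For $t\le0$, the orbit of $\zeta_j''$ is within $\delta/3$ of that of $\zeta_0'$, and the orbit of $\zeta_j$ is within $\delta/3$ of that of $\zeta_0$. So Lemma~\ref{lem:1}(ii) applies to $\zeta_j$ and $\zeta_j''$. Write $\epsilon_T=Ce^{-\kappa T}$ for its bound. At $\mu'$ the point labelled $\zeta_0'$ is exposed and level with the one labelled $\zeta_j'$. Hence
\[
G_i(\mu',\zeta_j)-\epsilon_T\le G_i(\mu',\zeta_j'')\le G_i(\mu',\zeta_j').
\]
By symmetry, $G_i(\mu,\zeta_j')-\epsilon_T\le G_i(\mu,\zeta_j)$. Thus the number $\Delta=G_i(\mu',\zeta_j')-G_i(\mu,\zeta_j)$ satisfies
\begin{align*}
\Delta&\ge G_i(\mu',\zeta_j)-G_i(\mu,\zeta_j)-\epsilon_T,\\
\Delta&\le G_i(\mu',\zeta_j')-G_i(\mu,\zeta_j')+\epsilon_T.
\end{align*}
By \eqref{eq:der},
\[
|\Delta-D_{ij}(\mu'-\mu)|\le\tfrac14|\mu'-\mu|+\epsilon_T.
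\]
Both configurations are ties, so $\Delta$ is the same for $j=0$ and $j=i$. Subtracting gives $|\mu_i'-\mu_i|\le\frac12|\mu'-\mu|+2\epsilon_T$ for every $i$, which proves the claim.

By the definition of entropy, $X$ is covered by at most $e^{(\htop(X)+o(1))T}$ sets on each of which \eqref{eq:past} holds. The Lebesgue measure of $\{\mu:g_\mu\in\mathcal Z\}$ is therefore at most
\[
Ce^{(\htop(X)-k\kappa+o(1))T},
\]
which tends to zero. So $g$ is not an interior point of $\mathcal Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:1}]
Let $E_g$ be the set of exposed points. It is invariant. By the first paragraph of the proof of Lemma~\ref{lem:3}, which holds for all $g\in\mathcal U$ and all $u$, it is compact and upper semicontinuous in $g$.

Two oriented points in one unstable manifold are \emph{compatible} if their orientations become close in backward time. There are two compatibility classes. Compatible exposed points are level, since neither is above the other.

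\emph{Openness.} Any tie can be flowed until the distance between its two points along the leaf equals a fixed small $\delta_1>0$. A limit of such ties, for fields converging in $C^1$, is again a tie. So the set of fields with ties is closed.

\emph{Density.} We first record an observation: \emph{if $g$ has no tie at a periodic exposed point, then every tie of $g$ is regular.} Let $z$ be exposed, with a periodic orbit as its $\alpha$-limit set. Then $z\in W^u(q)$ for a point $q$ of that orbit. Flowing backward by multiples of twice the period shows that $q$ is exposed with a compatible orientation. Hence $z$ is level with $q$. As there is no tie at $q$, we get $z=q$, and there is no tie at $z$.

Any nonempty $C^r$ open subset of $\mathcal U$ contains a $C^\infty$ field $g_*$ and a $C^\infty$ neighborhood of it. We perturb twice.

First choose $k>\htop(\Lambda)/\kappa$. Apply Lemma~\ref{lem:3} with $X=\Lambda$ and this $k$. Apply it also with order one to each of the countably many periodic orbits. By Baire's theorem and the observation, there is a smooth $g$ arbitrarily close to $g_*$ with no tie of order $k$. Each unstable manifold of $g$ then contains at most $2k$ exposed points. Proposition~\ref{pro:2}(i) gives $\htop(E_g)=0$. If $E_g$ is empty, we are done.

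Otherwise take $g$ as the new base field, with its own constant $\kappa$. By Proposition~\ref{pro:2}(ii), $E_g$ has a closed neighborhood in $\Lambda_g$ whose largest invariant subset $X$ satisfies $\htop(X)<\kappa$. For $g'$ near $g$, the invariant set $h_{g'}^{-1}(E_{g'})$ lies in this neighborhood, and hence in $X$. Lemma~\ref{lem:3} with order one now gives fields $g'$ arbitrarily close to $g$ with no regular tie of order one. In particular they have no tie at a periodic exposed point. By the observation, they have no ties at all.

\emph{Finiteness.} Let $g$ have no ties. We claim that any two sufficiently close exposed oriented points lie in one local weak stable manifold.

Otherwise there are exposed pairs $(z_j,\sigma_j)$, $(z_j',\sigma_j')$, at distance tending to zero, for which the point $w_j$ of $W^u_\loc(z_j)\cap W^{0s}_\loc(z_j')$ differs from $z_j$. Slide $z_j'$ along its orbit so that $w_j\in W^s_\loc(z_j')$. Flow forward until the distance from $z_j(t)$ to $w_j(t)$ in the unstable manifold first equals $\delta_1$. The distance from $w_j(t)$ to $z_j'(t)$ tends to zero uniformly in $t\ge0$, and the two orientations remain close. A subsequential limit gives two distinct compatible exposed points in one unstable manifold. They form a tie, which is a contradiction.

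By compactness, $E_g$ is covered by finitely many local weak stable manifolds. Since $E_g=\phi_t(E_g)$, it lies within $Ce^{-\lambda t}$ of a fixed number of orbit segments of bounded duration. Letting $t\to\infty$ along a subsequence shows that $E_g$ is contained in finitely many such segments. An invariant set with this property is a finite union of periodic orbits.

Finally, for $g'$ near $g$ the invariant set $E_{g'}$ lies in a small neighborhood of these hyperbolic periodic orbits. It therefore lies in their continuations.
\end{proof}

We now return to \eqref{eq:sys}, with $\Lambda$ as in Assumption~\ref{ass:1}. Lemma~\ref{lem:4} allows the nominal value to vary, which is needed for Theorem~\ref{the:3}.

\begin{lemma}\label{lem:4}
\textit{Let Assumptions~\ref{ass:1} and \ref{ass:3} hold. Let $\bar p_j\to\bar p$, where $\bar p\ne p^*$ lies on the segment from $p_0$ to $p^*$. Let $p_j\to p^*$ be closest boundary parameter values to $\bar p_j$, whose trajectories stay in $N$ after a common time. Suppose $t_j\to\infty$ and $\phi(x_0(p_j),p_j,t_j)\to z$. Then $(z,\sigma)$ is exposed for some $\sigma$. Moreover, $(w,p^*)\in\overline{\mathcal B}$ for every $w\in W^u_\loc(z)$ near $z$ on the closed $\sigma$ side of $W^{uu}_\loc(z)$.}
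\end{lemma}

\begin{proof}
Since $\Lambda$ is the largest invariant set in $N$, for large $j$ the trajectories stay in any given neighborhood of $\Lambda$ after a common time. In particular $z\in\Lambda$.

Adjoin the equation $\dot p=0$. Over $\Lambda\times\{p^*\}$ the extended system has an invariant splitting $E^{cs}\oplus E^c\oplus E^{uu}$, with at most linear growth on $E^{cs}$. This bundle is spanned by $E^s\oplus E^0$ and the vectors
\[
\Big(-\int_0^\infty D\phi_{-t}\,\Pi^u\frac{\partial f}{\partial p}\,q\,dt,\ q\Big),\qquad q\in\R^m.
\]
The corresponding exponential dichotomies persist along $x^*(t)$ \cite{coppel}. Thus the extended variation generated by $q\notin V^0$ approaches $E^u$ in direction, and the one generated by $q\notin V^1$ approaches $E^{uu}$. Assumption~\ref{ass:3}(i) also gives $\dim V^1/V^0=1$.

Put $\nu=p_0-p^*$. By Assumption~\ref{ass:3}(ii), there are $q_1\in V^1\setminus V^0$ with $\nu\cdot q_1\neq0$, and a complement $Q'$ of $V^1$ contained in $\nu^\perp$. Then $Q=\R q_1\oplus Q'$ is a complement of $V^0$. On $p_j+Q$ define
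\[
\rho_j(p)=|p_j-\bar p_j|^2-|p-\bar p_j|^2.
\]
Parameter values in $J$ with $\rho_j>0$ recover. Near $p_j$, the level sets of $\rho_j$ are regular and nearly parallel to $Q'$.

Choose a large time at which the variations from $Q$ lie inside the cone around $E^u$, and those from $Q'$ lie inside the cone around $E^{uu}$. For large $j$, a disc of fixed small radius about $p_j$ in $p_j+Q$ is then carried to a disc tangent to the first cone. The level sets of $\rho_j$ in it are tangent to the second cone.

Let $\Delta_j$ be the central piece of its image at time $t_j$. By the inclination lemma, $\Delta_j$ converges to $W^u_\loc(z)\times\{p^*\}$, and the zero level through its center converges to $W^{uu}_\loc(z)\times\{p^*\}$. View $\Delta_j$ as a graph over a box in $E^c(z)\oplus E^{uu}(z)$. All level sets are tangent to the cone around $E^{uu}$, so $\rho_j$ is strictly monotone in the $E^c$ coordinate. After passing to a subsequence, it increases in a fixed direction $\sigma$.

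Hence all points of $\Delta_j$ on the $\sigma$ side of the zero level recover. This proves the last assertion. The same conclusions hold at the times $t_j-t$ for any fixed $t>0$, with $(z,\sigma)$ replaced by its backward image.

Suppose some $z'\in\Lambda$ is above $(z,\sigma)$. By the last remark we may assume that it is close to $z$ in $W^u_\loc(z)$. The manifolds $W^{0s}_\loc(h_{f_p}z')$, with $h$ based at $f_{p^*}$, are graphs of small slope over $E^s(z)\oplus E^0(z)$ and depend continuously on $p$.

Given a point $(x,p)\in\Delta_j$, take the point of this graph having the same $E^s\oplus E^0$ coordinate as $x$. In the $E^u$ coordinate this defines a continuous map. As $j\to\infty$, it converges uniformly to a contraction whose fixed point is the coordinate of $z'$. Brouwer's theorem gives points $(x_j,\hat p_j)\in\Delta_j$ with
\[
x_j\to z',\qquad x_j\in W^{0s}_\loc(h_{f_{\hat p_j}}z').
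\]
These points do not recover, because their trajectories converge to the saddle set. For large $j$ they lie on the $\sigma$ side of the zero level, so they do recover. This contradiction shows that $(z,\sigma)$ is exposed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:2}]
Apply Lemma~\ref{lem:4} with $\bar p_j=p_0$ and $p_j=p^*$. Every $\omega$-limit point of $x^*(t)$ is exposed. By Theorem~\ref{the:1}, the $\omega$-limit set lies in a finite union of periodic orbits. It is connected and invariant, so it is one of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:3}]
(i) Every $z\in\Gamma$ is a limit point of $x^*(t)$. Let $\sigma$ be given by Lemma~\ref{lem:4}, and let $w\ne z$ be near $z$ on the closed $\sigma$ side. Then $(w,p^*)\in\overline{\mathcal B}$. If it were in $\partial\mathcal B$, its whole orbit would stay in $N$ by Assumption~\ref{ass:4}, so $w\in\Lambda$. This is impossible, because $z$ is exposed and has no tie. Hence $w$ recovers. By invariance, all of $W^{uu}(z)\setminus\{z\}$ recovers.

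Choose $C^1$ coordinates $(y,\xi)$ on $W^u_\loc(z)$, with $W^{uu}_\loc(z)=\{y=0\}$ and $\partial_y=\sigma$ at $z$. The backward flow over two periods has the form
\[
G(y,\xi)=\big((\alpha+o(1))y,\ B\xi+o(|y|+|\xi|)\big),
\]
where $\|B\|<\alpha<1$ in a suitable norm. Thus $|\xi|/|y|\to0$ under iteration of $G$, uniformly on compact subsets of $\{y\neq0\}$ near $z$.

The nonrecovering points in a small closed fundamental annulus for $G$ form a compact subset of $\{y<0\}$. Each $z_j$ lies in an iterate of this set, and the number of iterations tends to infinity with $j$. This proves (i) with $v(z)=-\sigma$.

(ii) Let $\bar p$ lie on the open segment. The closed ball about $\bar p$ through $p^*$ lies, apart from $p^*$, in the open ball about $p_0$ through $p^*$. So for nominal values near $\bar p$, closest boundary parameter values exist and are near $p^*$. Their trajectories lie in $\partial\mathcal B$, and by Assumption~\ref{ass:4} they stay in $N$ after a common time.

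By Lemma~\ref{lem:4}, given a small neighborhood of the exposed orbits, there is a time $T$ after which these trajectories stay in it, for all nominal values close enough to $\bar p$. Otherwise we would obtain a limit point that is not exposed. By continuity at time $T$, they stay in the component around $\Gamma$. All these closest values therefore belong to
\[
\mathcal M=\{p\text{ near }p^*:\ \phi(x_0(p),p,T)\in W^s_\loc(\Gamma_p)\},
\]
where $\Gamma_p$ is the continuation of $\Gamma$.

By Assumption~\ref{ass:3}(i), $\mathcal M$ is a $C^r$ manifold of codimension $u$. It is disjoint from $R$, so the closest boundary parameter values are the nearest points of $\mathcal M$. For $c$ on the segment, the Hessian at $p^*$ of $\frac12|p-c|^2$ restricted to $\mathcal M$ is affine in $c$. It is positive semidefinite at $c=p_0$ and positive definite at $c=p^*$. It is therefore positive definite at $c=\bar p$, and the implicit function theorem completes the proof.
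\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
Gronwall's inequality gives $|x-x^*(t)|\le C\epsilon e^{Lt}=C\epsilon^{1/2}$. By Theorem~\ref{the:2}, $x^*(t)$ converges exponentially to $\Gamma$. So $|x-z|=O(\epsilon^\gamma)$ for some $z\in\Gamma$ and $\gamma>0$. Since $\epsilon^\gamma\ll1/t\to0$ and $\Gamma$ is an embedded closed curve, $\tau$ is within $O(\epsilon^\gamma)$ of its period. The matrix is therefore within $O(\epsilon^\gamma)$ of the monodromy matrix at $z$. The multiplier $1$ and the slow multiplier are simple, and are separated in modulus from all others. The result follows from perturbation theory for simple eigenvalues.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:4}]
The region of attraction is open, and submersions remain locally onto under $C^1$ perturbation. Hence $\mathcal X$ is open, the safety margin is continuous on $\mathcal X$, and the set of closest values is upper semicontinuous.

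For each equilibrium or saddle set and each integer $l$, consider the states whose trajectories stay in its isolating neighborhood for all $t\ge l$. These countably many closed sets $K$ cover the region of attraction boundary. Let $\mathcal X_K$ be the closed set of $x_0\in\mathcal X$ having a closest value in $x_0^{-1}(K)$. By Baire's theorem, the union of the interiors of the $\mathcal X_K$ is dense. We work in one such interior.

Near a closest value $p^*$, take smooth coordinates $(w,y)$ centered at $p^*$, with $y=|p^*-p_0|-|p-p_0|$. Then $J\setminus R\subset\{y\le0\}$. For a $C^1$ small function $\psi$ supported in this chart, let $\Theta(w,y)=(w,y+\psi(w,y))$. The closest values for $x_0\circ\Theta^{-1}$ are the images of the maximizers of $y+\psi$ on $J\setminus R$. Assumption~\ref{ass:3}(ii) holds at such a value exactly when $dy+d\psi$ does not vanish on $V^1$.

Taking $\psi\ge0$ with a strict maximum at $p^*$ makes the image of $p^*$ the only closest value, and does not change whether Assumption~\ref{ass:3}(ii) holds there. It follows that, in the interior of $\mathcal X_K$, all closest values lie in $x_0^{-1}(K)$.

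Assumption~\ref{ass:3}(i) holds because $x_0$ is a submersion. If $K$ belongs to an equilibrium, or to a saddle set with $u=1$, then (a) holds, in the latter case by Theorem~\ref{the:2}. Let $u=2$. Then $V^1$ is a hyperplane. It depends continuously on $x_0$ and on $p\in x_0^{-1}(K)$, since it consists of the directions whose variations never enter the fast cone.

The set of $x_0$ for which all closest values satisfy Assumption~\ref{ass:3}(ii) is therefore open, and (a) holds on it. Consider the open set of $x_0$ outside its closure. There, by the perturbation above, no closest value satisfies Assumption~\ref{ass:3}(ii). It remains to prove (b) on this set.

Fix such an $x_0$ and a closest value $p^*$. For all sufficiently $C^1$ small $\psi$, every maximizer of $y+\psi$ on $J\setminus R$ lies in $x_0^{-1}(K)$ and satisfies
\begin{equation}\label{eq:tan}
V^1=\ker(dy+d\psi).
\end{equation}
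In particular $V^1=\ker dy$ at $p^*$. Fix a small $\epsilon>0$. Choose $\rho>0$ so that, at points of $x_0^{-1}(K)$ with $|w|,|y|\le4\rho$, the hyperplane $V^1$ has slope less than $\epsilon/2$ over the $w$ plane.

For $|c|<\rho/4$ and $0<s<\rho/4$, take $\psi=\chi(y)\theta(|w-c|)$. Here $0\le\chi\le1$ is a cutoff at scale $\rho$, equal to $1$ for $|y|\le\rho$ and to $0$ for $|y|\ge2\rho$. The smooth function $\theta$ is nonincreasing, vanishes beyond $3\rho$, satisfies $|\theta'|\le\epsilon$, and is given by
\[
\theta(r)=2\epsilon\rho-\epsilon\sqrt{s^2+r^2}\qquad(r\le\rho).
\]
Then $\|\psi\|_{C^1}\le C\epsilon$, so \eqref{eq:tan} applies.

The value of $y+\psi$ exceeds $3\epsilon\rho/2$ at $p^*$. It is at most $\epsilon\rho$ at points of $J\setminus R$ outside the box $\{|w-c|<\rho,\ y>-\rho\}$. So a maximizer $(w_s,y_s)$ lies in this box. By \eqref{eq:tan},
\[
\frac{\epsilon|w_s-c|}{\sqrt{s^2+|w_s-c|^2}}<\frac\epsilon2,
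\]
and hence $|w_s-c|<s$.

Letting $s\to0$ gives a point $(c,y(c))\in x_0^{-1}(K)$, with $-\rho\le y(c)\le0$, such that
\[
y\le y(c)+\epsilon|w-c|
\]
for all $(w,y)\in J\setminus R$ with $|w-c|\le\rho$ and $y\ge-\rho$. Applying this to the points $(c',y(c'))$ shows that $y(\cdot)$ is $\epsilon$-Lipschitz. Applying it to $p^*$ gives $y(0)=0$. The graph of $y(\cdot)$ is the hypersurface required in (b).

For the last assertion, take any Lipschitz hypersurface as in (b). It is locally a Lipschitz graph along an open cone of directions. Choose one such direction outside $\ker Dx_0(p^*)$, and an $n$-dimensional plane through $p^*$ containing it on which $x_0$ is a local diffeomorphism. The slice of the graph by this plane is mapped to a Lipschitz hypersurface in the stable set of the saddle set.
\end{proof}

\section{Conclusion}\label{sec:con}

Controlling critical elements have so far been obtained by excluding chaos from the region of attraction boundary. For the closest failure, we have shown that they can instead arise from the minimization itself. On a generic hyperbolic saddle set with a one dimensional slow direction, and under the transversality conditions of Assumption~\ref{ass:3}, the closest failure selects one of finitely many periodic orbits. When the set is isolated within the boundary, the mode of instability is the slowest unstable Floquet vector of that orbit, and finding the safety margin reduces locally to projection onto a smooth manifold.

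Several questions remain. The proof gives no bound on the number or the periods of the exposed orbits. Assumption~\ref{ass:3} was verified for weakly coupled systems with any number of unstable directions, but the dichotomy of Theorem~\ref{the:4} is limited to two. Nonuniformly hyperbolic boundaries, and slow bundles of dimension greater than one, are not covered.

\end{document}
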